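\documentclass{article}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\conv}{\mathrm{conv}\,}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rmk}[theo]{Remark}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{A Short Proof of Exactness for the Constraint Dissolving Approach to Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns bilevel problems (BLO) with a Lipschitz upper-level objective and a smooth, strongly convex lower level. Hu, Xiao, Liu and Toh proved that BLO is equivalent to an explicit unconstrained problem (CDB), in terms of both Clarke subdifferentials and conservative fields. We derive their whole equivalence theorem from one algebraic identity. For a linear upper-level objective, the CDB function differs from an ordinary augmented Lagrangian by a single term, which contains an increment of the lower-level Hessian. The gradients of the two functions therefore agree up to a relative error less than one, so they vanish together. The chain rule gives the general case. The proof computes no third-order derivative, no Jacobian of the Newton mapping and no Lipschitz constant of an inverse Hessian. The same identity determines the smallest valid penalty parameter and removes a smoothness assumption from the Clarke statement.
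\end{abstract}

\section{Introduction}

The subject of this paper is the bilevel problem
\begin{equation}
\tag{BLO}\label{BLO}
\begin{aligned}
\min_{x\in\R^n,\ y\in\R^p}\quad & f(x,y)\\
\text{s.\,t.}\quad & y=\mathop{\arg\min}_{v\in\R^p}\ g(x,v),
\end{aligned}
\end{equation}
under the hypotheses of Hu, Xiao, Liu and Toh \cite{HXLT}.

\begin{assumpt}[Blanket assumptions]\label{A1}
There are positive constants $M_f,\mu,L_g,Q_g$ such that the following hold on all of $\R^n\times\R^p$.
\begin{enumerate}
\item $f$ has Lipschitz constant $M_f$.
\item $g$ is twice differentiable, and $\nabla^2_{yy}g\succeq\mu I_p$.
\item $\nabla g$ has Lipschitz constant $L_g$.
\item Both $\nabla^2_{yy}g$ and $\nabla^2_{xy}g$ have Lipschitz constant $Q_g$.
\item $\nabla^2_{yy}g$ is of class $C^1$.
\end{enumerate}
\end{assumpt}

Let $\A(x,y):=y-\nabla^2_{yy}g(x,y)^{-1}\nabla_yg(x,y)$ be the Newton mapping of the lower level. The constraint dissolving problem introduced in \cite{HXLT} is
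\begin{equation}
\tag{CDB}\label{CDB}
\min_{x\in\R^n,\ y\in\R^p}\quad h(x,y):=f(x,\A(x,y))+\frac{\beta}{2}\norm{\nabla_yg(x,y)}^2 .
\end{equation}
Throughout the paper we take $\beta>0$ and write
\[
\beta_0:=\frac{Q_gM_f}{\mu^3}.
\]
The main result of \cite{HXLT} is the following global equivalence, proved there for $\beta\ge2\beta_0$.
\begin{itemize}
\item Each first-order stationary point of \ref{CDB} is feasible and first-order stationary for \ref{BLO}. The converse holds if $f$ is Clarke regular \cite[Theorem 3.8, Corollary 3.9]{HXLT}.
\item When stationarity is defined through a conservative field of $f$, the two problems have the same stationary points, whether or not $f$ is regular \cite[Theorem 3.12, Corollary 3.13]{HXLT}.
\end{itemize}

\subsection{Existing works}

Constraint dissolving functions were proposed by Xiao, Liu and Toh \cite{XLT22} for smooth optimization on manifolds. They have since been extended to problems with additional constraints \cite{XLT23}, and to problems over convex \cite{XTWT} and nonconvex \cite{LSJ} sets. The analyses in \cite{XLT22,XLT23,XTWT} study the Jacobian of the dissolving mapping. They give equivalence near the feasible region, or globally under further conditions. We know of no proof of the result above other than the one in \cite{HXLT}.

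That proof starts from formulas for the Jacobian of $\A$ in terms of third-order derivatives of $g$, and leaves their calculation to the reader \cite[(3.1), (3.2), Proposition 3.1]{HXLT}. Each notion of stationarity is then treated in two stages: the problems are compared at feasible points, and infeasible stationary points are excluded. In the Clarke case, the second stage uses a Lipschitz bound for the inverse Hessian, an estimate of the difference quotients of $f(x,\A(x,\cdot))$, and a computation with generalized directional derivatives \cite[Lemmas 3.3 and 3.7, Theorem 3.8]{HXLT}. In the conservative case, it uses a norm bound on the third-order tensor in the Jacobian.

One can shorten this proof by applying its conservative argument to the Clarke case too. The shortened proof still has to calculate the Jacobian of $\A$, bound the tensor, and go through both stages.

\subsection{Motivation}

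Both notions of stationarity depend on $f$ only through a single vector $d$, which is a subgradient or an element of a conservative field. It is therefore enough to understand linear objectives. For the objective $\inner{d,\cdot}$, the function $h$ is an augmented Lagrangian with the variable multiplier $(\nabla^2_{yy}g)^{-1}d_y$, that is, a penalty function of the type introduced by Fletcher \cite{Fletcher}.

It is classical to compare the gradient of such a function with that of an augmented Lagrangian whose multiplier is held fixed; see \cite[Section 4.3.2]{Bertsekas} and \cite[(2.8), Proposition 2.2]{GEB}. We borrow this idea. In those works the discrepancy involves the derivative of the multiplier. Here no such derivative is needed, because the two \emph{functions} differ by a term that the Lipschitz continuity of $\nabla^2_{yy}g$ bounds directly.

\subsection{Contributions}

We prove both parts of the equivalence theorem for every $\beta>\beta_0$ (Theorems \ref{T_Clarke} and \ref{T_cons}). The proof consists of the identity \eqref{Eq_identity}, the one-line estimate \eqref{Eq_estimate}, and the standard chain rule. It gives both implications at once, and it does not separate feasible from infeasible points. The only gradient that it calculates is that of an ordinary augmented Lagrangian. No result of \cite{HXLT} is used.

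Two ingredients have counterparts in \cite{HXLT}. The Hessian is also frozen at a base point in the proof of Lemma 3.7 there. Moreover, both proofs end by weighing $\beta\mu$ against $Q_gM_f/\mu^2$, so the estimates of \cite{HXLT} would also allow any $\beta>\beta_0$. Our contribution is the direct route to this comparison.

Section \ref{S_ext}, which the main proof does not need, draws two new conclusions from the identity. The exact range of valid penalty parameters is $\beta\ge\beta_0$. For $\beta>\beta_0$, the Clarke statement holds without Assumption \ref{A1}(5). We do not revisit the algorithms that \cite[Section 4]{HXLT} builds on the equivalence.

\section{Preliminaries}

\subsection{Basic notations}

Vectors carry the Euclidean norm and matrices the operator norm. We write $z=(x,y)$ and $d=(d_x,d_y)$ for elements of $\R^{n+p}$. For a mapping $G$, the symbol $\nabla G$ denotes the transposed Jacobian. Put
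\[
c:=\nabla_yg,\qquad H:=\nabla^2_{yy}g,\qquad B:=\nabla^2_{xy}g,\qquad s:=H^{-1}c,\qquad F(z):=(x,\A(z))=(x,\,y-s(z)).
\]
Thus $H$ is symmetric, $B$ has size $n\times p$, $\nabla c=\left[\begin{smallmatrix}B\\H\end{smallmatrix}\right]$, and $h=f\circ F+\frac\beta2\norm{c}^2$. Under Assumption \ref{A1}, the mappings $c$, $s$ and $F$ are of class $C^1$. Note that $F(z)=z$ whenever $c(z)=0$.

Replacing $f$ by the linear function $\inner{d,\cdot}$ turns $h$ into
\[
h_d(z):=\inner{d,F(z)}+\frac\beta2\norm{c(z)}^2,\qquad\text{with}\qquad \nabla h_d(z)=\nabla F(z)d+\beta\nabla c(z)c(z).
\]

\subsection{Clarke subdifferential}

For a locally Lipschitz function $f$, set
\[
f^\circ(z;v):=\limsup_{w\to z,\ t\downarrow0}\frac{f(w+tv)-f(w)}{t},\qquad
\partial f(z):=\{d:\ \inner{d,v}\le f^\circ(z;v)\text{ for all }v\}.
\]
The set $\partial f(z)$ is convex, and its elements have norm at most $M_f$ if $f$ is $M_f$-Lipschitz. The function $f$ is \emph{Clarke regular} if its one-sided directional derivatives exist and equal $f^\circ$. We use the textbook chain rule.

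\begin{prop}[{\cite[Theorem 2.3.10, and Corollary 1 of Proposition 2.3.3]{Clarke}}]\label{P_chain}
Let $f$ be locally Lipschitz. Let the mapping $G$ and the function $q$ be strictly differentiable at $z$, as is the case if they are $C^1$. Then
\[
\partial(f\circ G+q)(z)\subseteq\nabla G(z)\,\partial f(G(z))+\nabla q(z),
\]
with equality if $f$ is Clarke regular.
\end{prop}

\subsection{Conservative field}

Let $\D$ be a locally bounded set-valued mapping on $\R^{n+p}$ with closed graph and nonempty compact values. It is a \emph{conservative field} for a locally Lipschitz function $f$ if every absolutely continuous curve $\gamma:[0,1]\to\R^{n+p}$ satisfies, for almost every $t$,
\begin{equation}\label{Eq_cons}
(f\circ\gamma)'(t)=\inner{d,\gamma'(t)}\qquad\text{for all }d\in\D(\gamma(t)).
\end{equation}
This notion is due to Bolte and Pauwels. By \cite[Lemma 2]{BP}, the form given here is equivalent to the definition by path integrals used in \cite{HXLT}.

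\subsection{Additional assumption and stationarity}

The next assumption, also taken from \cite{HXLT}, is needed only for statements about conservative fields.

\begin{assumpt}\label{A2}
$\D_f$ is a convex-valued conservative field for $f$, and $\norm{d}\le M_f$ for all $z$ and all $d\in\D_f(z)$.
\end{assumpt}

The field that $\D_f$ induces on \ref{CDB} through the chain rule is
\begin{equation}\label{Eq_Dh}
\D_h(z):=\{\nabla h_d(z):\ d\in\D_f(F(z))\}.
\end{equation}
This is the field of \cite[(3.3)]{HXLT}; Remark \ref{R_tensor} matches the two notations. It is a convex-valued conservative field for $h$. Indeed, $\nabla h_d(z)$ is continuous in $(z,d)$ and affine in $d$, so $\D_h$ inherits local boundedness, a closed graph and compact convex values from $\D_f$. Applying \eqref{Eq_cons} to $f$ and the curve $F\circ\gamma$ gives \eqref{Eq_cons} for $h$ and $\gamma$.

Stationarity for \ref{BLO} is expressed by the system
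\begin{equation}\label{KKT}
c(z)=0,\qquad d_x-B(z)H(z)^{-1}d_y=0 .
\end{equation}

\begin{defin}[{\cite[Definitions 2.18--2.21]{HXLT}}]
A point $z$ is a first-order stationary point of \ref{BLO} if \eqref{KKT} holds for some $d\in\partial f(z)$, and a $\D_f$-stationary point of \ref{BLO} if \eqref{KKT} holds for some $d\in\D_f(z)$. It is a first-order stationary point of \ref{CDB} if $0\in\partial h(z)$, and a $\D_h$-stationary point of \ref{CDB} if $0\in\D_h(z)$.
\end{defin}

\section{Theoretical properties}

\subsection{Equivalence: linear objectives}

\begin{lem}\label{L_key}
Suppose $\beta>\beta_0$ and $\norm{d}\le M_f$. Then, for any $z\in\R^{n+p}$, we have $\nabla h_d(z)=0$ if and only if \eqref{KKT} holds.
\end{lem}

\begin{proof}
Fix $z$ and the constant vector $\lambda:=H(z)^{-1}d_y$. The augmented Lagrangian
\[
L(w):=\inner{d,w}-\inner{\lambda,c(w)}+\frac\beta2\norm{c(w)}^2
\]
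has at $w=z$ the gradient
\begin{equation}\label{Eq_r}
r=r(z,d):=\begin{bmatrix}d_x-B(z)\lambda+\beta B(z)c(z)\\ \beta H(z)c(z)\end{bmatrix}.
\end{equation}
Hence $\norm{r}\ge\beta\mu\norm{c(z)}$, and $r=0$ is equivalent to \eqref{KKT}.

Since $c(w)=H(w)s(w)$ and $d_y=H(z)\lambda$, every $w$ satisfies
\begin{equation}\label{Eq_identity}
h_d(w)-L(w)=\inner{\lambda,c(w)}-\inner{d_y,s(w)}=\inner{\lambda,\big(H(w)-H(z)\big)s(w)}.
\end{equation}
The right-hand side is at most $Q_g\norm{\lambda}\norm{s(w)}\norm{w-z}$ in absolute value. Divide by $\norm{w-z}$ and let $w\to z$ along an arbitrary ray. Using $\norm{\lambda}\le M_f/\mu$ and $\norm{s(z)}\le\norm{c(z)}/\mu$, we obtain
\begin{equation}\label{Eq_estimate}
\norm{\nabla h_d(z)-r}\ \le\ Q_g\norm{\lambda}\norm{s(z)}\ \le\ \beta_0\mu\norm{c(z)}\ \le\ \frac{\beta_0}{\beta}\norm{r}.
\end{equation}
As $\beta_0/\beta<1$, it follows that $\nabla h_d(z)=0$ if and only if $r=0$.
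\end{proof}

\subsection{Equivalence: Clarke subdifferential}

\begin{theo}\label{T_Clarke}
Suppose Assumption \ref{A1} holds and $\beta>\beta_0$. Then every first-order stationary point of \ref{CDB} is feasible and first-order stationary for \ref{BLO}. If $f$ is Clarke regular, the two sets of first-order stationary points coincide.
\end{theo}

\begin{proof}
By Proposition \ref{P_chain}, the inclusion $0\in\partial h(z)$ implies that $\nabla h_d(z)=0$ for some $d\in\partial f(F(z))$, and the two conditions are equivalent when $f$ is regular. By Lemma \ref{L_key}, the second condition says that \eqref{KKT} holds for some $d\in\partial f(F(z))$. Since \eqref{KKT} contains $c(z)=0$ and so forces $F(z)=z$, this is exactly first-order stationarity for \ref{BLO}.
\end{proof}

\subsection{Equivalence: conservative field}

\begin{theo}\label{T_cons}
Suppose Assumptions \ref{A1} and \ref{A2} hold and $\beta>\beta_0$. Then the $\D_h$-stationary points of \ref{CDB} are exactly the $\D_f$-stationary points of \ref{BLO}. In particular, if $\D_f=\partial f$, they are exactly the first-order stationary points of \ref{BLO}.
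\end{theo}

\begin{proof}
By \eqref{Eq_Dh} and Lemma \ref{L_key}, we have $0\in\D_h(z)$ if and only if \eqref{KKT} holds for some $d\in\D_f(F(z))$. Again \eqref{KKT} forces $F(z)=z$.
\end{proof}

Since $2\beta_0>\beta_0$, the equivalence theorem of \cite{HXLT} is now proved in full.

\begin{rmk}\label{R_tensor}
In \cite[(3.1)--(3.3)]{HXLT}, the element of $\D_h(z)$ that corresponds to $d$ is written out as $r+\big(\nabla^3_{xyy}g(z)[s(z)]\lambda,\ \nabla^3_{yyy}g(z)[s(z)]\lambda\big)$. The two tensors denote the derivatives of $B$ and $H$ in the direction $(0,s(z))$. We have not needed this expansion of $\nabla h_d(z)$, but it can be read off from \eqref{Eq_identity}. The $i$-th entry of $\nabla h_d(z)-r$ is $\sum_{j,k}\lambda_ks_j(z)\,\partial_{z_i}\partial_{y_j}c_k(z)$, and the two partial derivatives commute by Schwarz's theorem, because $c$ and $H$ are $C^1$.
\end{rmk}

\begin{rmk}
Regularity cannot be omitted from the last assertion of Theorem \ref{T_Clarke}. Take $n=p=1$, $g=y^2/2$ and $f=x+|x+y|-|x-y|$. Then $h=x+\beta y^2/2$ has no stationary point. However, $\partial f(0,0)$ contains $(3,0)$ and $(-1,0)$, and hence $(0,0)$. So the origin is first-order stationary for \ref{BLO}.
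\end{rmk}

\section{Extensions}\label{S_ext}

\subsection{The smallest penalty parameter}

\begin{prop}
Theorems \ref{T_Clarke} and \ref{T_cons} remain true for $\beta=\beta_0$. For any positive $M_f,\mu,Q_g$ and any $\beta\in(0,\beta_0)$, the conclusions of both fail for some smooth $f$ and $g$ that satisfy Assumptions \ref{A1} and \ref{A2}.
\end{prop}

\begin{proof}
Let $\beta=\beta_0$. It suffices to extend Lemma \ref{L_key}. By \eqref{Eq_estimate}, $\nabla h_d(z)=r$ whenever $c(z)=0$. So we need only rule out a point with $\nabla h_d(z)=0$ and $c(z)\ne0$.

At such a point all the inequalities in \eqref{Eq_estimate} are equalities, which forces
\[
\mu\norm{\lambda}=M_f\ge\norm{H(z)\lambda},\qquad \mu\norm{s(z)}=\norm{c(z)}=\norm{H(z)s(z)}.
\]
Thus $\lambda$ and $s(z)$ lie in the kernel $K$ of $H(z)-\mu I_p$. For each $u\in K$, the differentiable function $w\mapsto\inner{u,H(w)u}$ attains its minimum $\mu\norm{u}^2$ at $z$, so its gradient vanishes there. By polarization, the gradient of $w\mapsto\inner{\lambda,H(w)s(z)}$ also vanishes at $z$. Since $H$ is Lipschitz and $s$ is continuous, the right-hand side of \eqref{Eq_identity} is then $o(\norm{w-z})$. Hence $r=\nabla h_d(z)=0$, which contradicts $c(z)\neq0$.

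Now let $0<\beta<\beta_0$. Put $a:=(M_fQ_g/\beta)^{1/3}$ and $b:=a-\mu>0$. Take $n=p=1$, $f(x,y)=-M_fy$, $\D_f=\{\nabla f\}$ and $g(x,y)=\varphi(y)$, where
\[
\varphi'(0)=1,\qquad \varphi''(y)=a+b\sin(Q_gy/b).
\]
Then $\mu\le\varphi''\le a+b$ and $|\varphi'''|\le Q_g$, so both assumptions hold. The function $h$ does not depend on $x$, and
\[
\frac{\partial h}{\partial y}(x,0)=\varphi'(0)\left(\beta\varphi''(0)-\frac{M_f\varphi'''(0)}{\varphi''(0)^2}\right)=\beta a-\frac{M_fQ_g}{a^2}=0 .
\]
Thus $(x,0)$ is stationary for \ref{CDB} in both senses, although $c(x,0)=1$.
\end{proof}

\subsection{Lower-level problems without third-order derivatives}

Without Assumption \ref{A1}(5), the mapping $F$ is still locally Lipschitz. Let $\partial F(z)$ be its transposed generalized Jacobian, that is, the convex hull of all limits of $\nabla F(z_k)$ along points of differentiability $z_k\to z$. We use two standard facts. First, the Jacobian chain rule \cite[Theorem 2.6.6]{Clarke} and the sum rule give
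\begin{equation}\label{Eq_chain2}
\partial h(z)\subseteq\conv\{Vd+\beta\nabla c(z)c(z):\ V\in\partial F(z),\ d\in\partial f(F(z))\}.
\end{equation}
Second, if $\partial F(z)=\{V\}$, then $F$ is strictly differentiable at $z$ with $\nabla F(z)=V$. This is \cite[Theorem 2.5.1, Proposition 2.2.4]{Clarke}, applied to each component of $F$.

\begin{prop}
For $\beta>\beta_0$, Theorem \ref{T_Clarke} holds without Assumption \ref{A1}(5).
\end{prop}

\begin{proof}
The derivation of \eqref{Eq_estimate} is valid at every point where $F$ is differentiable. Since $c$, $\nabla c$ and $r(\cdot,d)$ are continuous, taking limits and convex combinations gives, at every $z$,
\begin{equation}\label{Eq_V}
\norm{Vd+\beta\nabla c(z)c(z)-r(z,d)}\le\beta_0\mu\norm{c(z)}\qquad\text{for all }V\in\partial F(z),\ \norm{d}\le M_f .
\end{equation}

Suppose $0\in\partial h(z)$. Write $0$ as a convex combination according to \eqref{Eq_chain2}, and average \eqref{Eq_V} with the same weights. Since $r(z,\cdot)$ is affine and $\partial f(F(z))$ is convex, we find $d\in\partial f(F(z))$ with
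\[
\norm{r(z,d)}\le\beta_0\mu\norm{c(z)}\le\frac{\beta_0}{\beta}\norm{r(z,d)} .
\]
Hence $r(z,d)=0$. So \eqref{KKT} holds, $F(z)=z$, and $z$ is first-order stationary for \ref{BLO}.

Conversely, suppose that $f$ is regular and that $z$ is first-order stationary for \ref{BLO}. Then $c(z)=0$, so \eqref{Eq_V} determines $Vd$ for all $d$ in a ball. Therefore $\partial F(z)$ is a singleton and $F$ is strictly differentiable at $z$. Proposition \ref{P_chain} and \eqref{Eq_V} now give $\partial h(z)=\{r(z,d):d\in\partial f(z)\}$, and this set contains $0$.
\end{proof}

\section{Conclusion}

The equivalence of \ref{BLO} and \ref{CDB} found by Hu, Xiao, Liu and Toh follows from one estimate. Each vector that the chain rule produces for $h$ equals the gradient $r$ of an augmented Lagrangian, up to a relative error of at most $\beta_0/\beta$. This estimate is read off from an identity between function values, and it covers Clarke subdifferentials and conservative fields alike.

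The estimate also gives $\inner{\nabla h_d(z),r}\ge(1-\beta_0/\beta)\norm{r}^2$. For $\beta>\beta_0$, the directions $r(z,d)$ with $d\in\D_f(F(z))$ therefore satisfy the descent condition of the subgradient framework in \cite[Assumption 4.1(f)]{HXLT}, and they involve only first- and second-order derivatives of $g$. Their numerical performance remains to be examined.

\end{document}
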